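# A sharp entrywise threshold for the quadratic convergence of cyclic Jacobi methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed precision preconditioned Jacobi method passes a nearly diagonal matrix to the Jacobi iteration. The analysis of Zhang and Bai requires its off-diagonal Frobenius norm to be below a quarter of the eigenvalue gap. We determine how far this requirement can be relaxed entrywise. Let $\mu$ be the largest off-diagonal modulus of a real symmetric matrix of order $n$, and let $\delta$ be the smallest distance between its diagonal entries. Consider the class $\mu\le K\delta/\ln n$, in exact arithmetic and for large $n$. If $K<1$, a sweep in order of decreasing diagonal gap multiplies the largest off-diagonal entry of every row by at most $C_K\mu/\delta$. If $K>1$, no fixed number of sweeps, in any order, guarantees that the off-diagonal norm of every row drops by more than ten percent. For $K>1$ we also give a matrix with well separated eigenvalues on which, during $\Omega(\log n)$ sweeps in any order, $\mu$ cannot decrease appreciably unless it first grows to $\delta/16$. Finally, we remove the factor $\sqrt{n(n-1)}$ from Wilkinson's bound for general cyclic orders, and a factor of order $n$ from the precision condition of Zhang and Bai.

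## 1 Introduction

Jacobi's method for the symmetric eigenvalue problem is valued for its accuracy and its parallelism. It is usually slower than methods based on tridiagonalization, but it converges quadratically once the matrix is close to diagonal.

Mixed precision algorithms exploit this fact. Zhang and Bai [19] compute eigenvectors of $A$ in low precision, orthogonalize them in high precision by the modified Gram–Schmidt (MGS) process to obtain $Q$, and apply Jacobi's method to $Q^TAQ$. Related algorithms appear in [6, 13]. Shao and Nakatsukasa [17] proposed a greedy pivot rule for this setting that takes the diagonal gaps into account.

The theory of quadratic convergence goes back to Henrici [11], Schönhage [16] and Wilkinson [18]. Let $N=n(n-1)/2$, let $A_k$ be the matrix after $k$ rotations, and let $d(A)$ be the smallest distance between two eigenvalues. For a general cyclic order, Wilkinson's result may be written as
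$$
\|\mathrm{off}(A_N)\|_F\le \sqrt{2N}\,\frac{\|\mathrm{off}(A)\|_F^2}{d(A)}\qquad\text{if}\quad \|\mathrm{off}(A)\|_F<\frac{d(A)}4. \tag{1.1}
$$
The factor $\sqrt{2N}$ is not needed for the row-cyclic order. Refinements for this and related orders are due to van Kempen [14] and Hari [9, 10]. Mascarenhas [15] studied the effect of the order on the asymptotic rate. Zhang and Bai [19, Theorems 3.14 and 3.17] carried (1.1) and its row-cyclic counterpart over to floating point arithmetic, keeping its hypothesis.

Zhang and Bai also observe that their algorithm performs well when this hypothesis is not guaranteed. Their data suggest measuring individual entries instead. In [19, Tables 6.5 and 6.6, mode 4], $\|\mathrm{off}(Q^TAQ)\|_F$ doubles as $n$ goes from 2048 to 4096, while the root mean square entry stays near $3.5\times10^{-8}$. We therefore consider
$$
\mu(A)=\max_{i\ne j}|a_{ij}|,\qquad \delta(A)=\min_{i\neq j}|a_{ii}-a_{jj}|.
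$$
For entries of equal size, (1.1) requires $\mu=O(\delta/n)$. An entrywise condition of the same order was recently obtained for a nonsymmetric Jacobi-type method [3].

In this paper, we show that the limit for entrywise conditions is $\mu=\delta/\ln n$, with constant exactly one. Let $\mu(A)\le K\delta(A)/\ln n$, with $K$ fixed, $n$ large and exact arithmetic.

- For $K<1$, sweeps in order of decreasing diagonal gap converge quadratically, row by row, with a constant independent of $n$. No entry ever exceeds $2\mu(A)/(1-K)$ (Theorem 3.7).
- For $K>1$, there is a matrix with $d(A)>\delta(A)$ on which no order can reduce $\mu$ appreciably within $\frac12(1-1/K)\ln n$ sweeps, unless $\mu$ first exceeds $\delta(A)/16$. For $K>2$, every convergent pivot sequence creates entries of size at least $n^{1/2-1/K}\delta(A)/8$ (Theorem 4.2).
- For $K>1$ and any prescribed number of rotations, there is a matrix on which one row keeps ninety percent of its off-diagonal norm, whatever pivots are chosen (Theorem 4.4).

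We also prove a floating point bound for arbitrary orders in which $\sqrt{2N}$ is replaced by an absolute constant (Theorem 3.1). It improves the precision condition of [19] by a factor of order $n$ (Theorem 5.2). To our knowledge, the factor $\sqrt{2N}$ had not been removed before.

Several ideas come from earlier work. Following individual entries through a sweep is the technique of [18, 19]. Norms of reciprocal gaps are used in eigenvector perturbation theory, for example in [20]. Our basic example is Cooper's pairing model [4]. Eliminating large energy differences first is the principle of renormalization schemes in physics [2, 7].

We write $\mathrm{off}(A)$ for $A$ with its diagonal set to zero, $e_i$ for the $i$th unit vector and $\mathbf 1$ for the vector of ones. The Euclidean and spectral norms are denoted by $\|\cdot\|$. We set
$$
\mu_i(A)=\max_{j\ne i}|a_{ij}|,\qquad \nu_i(A)=\|\mathrm{off}(A)e_i\|,\qquad \nu(A)=\max_i\nu_i(A).
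$$
The product of the first $k$ rotations is $U_k$. In exact arithmetic $A_k=U_k^TAU_k$, so $\nu_i(A_k)$ is the residual of the $i$th approximate eigenpair. A *sweep* consists of $N$ steps in which every pair $\{i,j\}$ is the pivot once. All matrices are real, and $n\ge3$.

Section 2 collects preliminary facts. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 returns to the mixed precision method, and Section 6 concludes.

## 2 Preliminaries

We begin with the formulas for one step [8, §8.5].

**Lemma 2.1.** *A Jacobi step with pivot $\{p,q\}$ uses an angle $|\theta|\le\pi/4$, with $\theta=0$ if $a_{pq}=0$. With $c=\cos\theta$, $s=\sin\theta$ and $t=\tan\theta$, the new matrix $B$ has $b_{pq}=0$ and*
$$
b_{pp}=a_{pp}-ta_{pq},\quad b_{qq}=a_{qq}+ta_{pq},\quad b_{pj}=ca_{pj}-sa_{qj},\quad b_{qj}=sa_{pj}+ca_{qj}
$$
*for $j\ne p,q$. Since $\tan2\theta=2a_{pq}/(a_{qq}-a_{pp})$, we have $|t|\le\min\{1,|a_{pq}|/|a_{pp}-a_{qq}|\}$.*

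In floating point arithmetic we use these formulas and store $b_{pq}=0$. We assume rounding to nearest with unit roundoff $\omega$, and no underflow or overflow. The computed $c,s,t$ have relative errors $O(\omega)$ [5, Lemma 3.2]. Also $|\mathrm{fl}(a+x)-a|\le2|x|$ whenever $a$ is a floating point number. Hence, for some $\gamma=O(\omega)$,
$$
|b_{pj}|\le(1+\gamma)(|a_{pj}|+|t||a_{qj}|),\qquad |b_{pp}-a_{pp}|\le2(1+\gamma)|t||a_{pq}|, \tag{2.1}
$$
and likewise with $p$ and $q$ exchanged. Here $t$ is the exact tangent for the stored matrix. In exact arithmetic $\gamma=0$.

**Lemma 2.2.** *Let $g_{ij}=|d_i-d_j|\ge1$ for all $i\ne j$, and let $L\ge1$. For each $i$, at most $2L$ indices $j\ne i$ have $g_{ij}\le L$, and*
$$
\sum_{j\ne i}g_{ij}^{-1}\le2\ln n,\qquad \sum_{j\ne i}g_{ij}^{-2}\le\frac{\pi^2}3,\qquad \sum_{j:\,g_{ij}\ge L}g_{ij}^{-2}\le\frac4L .
$$

*Proof.* The $m$th point on either side of $d_i$ is at distance at least $m$. This gives the count and the second sum. If $a$ and $b$ points lie on the two sides, then $1/m\le\ln\frac{2m+1}{2m-1}$ bounds the first sum by $\ln((2a+1)(2b+1))\le2\ln n$. Each side contributes at most $L^{-2}+L^{-1}$ to the third sum. ∎

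The next lemma explains why the threshold constant is $1$, although the first sum above has two sides.

**Lemma 2.3.** *Let $E$ be symmetric with entries bounded in modulus by $\epsilon$. Let $w_j$, $j\in F$, be nonzero numbers with*
$$
\sum_{w_j>0}\frac1{w_j}\le h,\qquad \sum_{w_j<0}\frac1{|w_j|}\le h,\qquad \epsilon h<1 .
$$
*If $x$ is supported on $F$ and $|w_jx_j+(Ex)_j|\le f$ for $j\in F$, then $\|x\|_1\le 2hf/(1-\epsilon h)$.*

*Proof.* Split $x=x_++x_-$ according to the sign of $w_j$. Multiply the $j$th expression by $\mathrm{sign}(w_j)x_j$ and sum. The cross terms cancel by symmetry, so
$$
\sum_j|w_j|x_j^2+x_+^TEx_+-x_-^TEx_-\le f\|x\|_1 .
$$
By the Cauchy–Schwarz inequality, the left side is at least
$$
(h^{-1}-\epsilon)(\|x_+\|_1^2+\|x_-\|_1^2)\ge\tfrac12(h^{-1}-\epsilon)\|x\|_1^2. \qquad ∎
$$

Finally, we recall the error bounds used in [19, Lemmas 2.1 and 2.2]; see [1, §4.7] and [12, Theorem 19.13].

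**Lemma 2.4.** *A LAPACK eigensolver in precision $\upsilon$ returns $Z$ and a diagonal $\Lambda$ such that $A+\Delta A=P\Lambda P^T$ for an orthogonal $P$, where*
$$
\|Z-P\|\le\eta,\qquad \|\Delta A\|\le\eta\|A\|,\qquad \eta=p(n)\upsilon,
$$
*and $p(n)$ grows modestly. Applied to a nonsingular $Z$ in precision $\omega$, MGS returns $Q$ and an upper triangular $R$ such that*
$$
\|Z-QR\|\le c_1(n)\omega\|Z\|,\qquad \|Q-\tilde Q\|\le c_2(n)\omega\|Z\|\|Z^{-1}\|
$$
*for an orthogonal $\tilde Q$.*

## 3 Error analysis for one sweep of the cyclic Jacobi method

### 3.1 The general cyclic order in floating point arithmetic

Let $E=\mathrm{off}(A)$ and define
$$
\chi=\chi(A)=\frac{2\min\{\nu(A),\ \mu(A)\ln n\}}{\delta(A)} .
$$
Assume $\chi\le1/20$ and $n\gamma\le1/100$, so that $\rho=(1+\gamma)^{2n}\le1.03$. In this subsection, $\|\cdot\|_*$ is any one of three norms: the largest entry modulus, the largest Euclidean row norm, or the Frobenius norm.

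Let $W_k$ be the entrywise maximum of $|\mathrm{off}(A_0)|,\dots,|\mathrm{off}(A_k)|$. Let $\Theta_k$ be the symmetric matrix that contains $|t|$ at each of the first $k$ pivots and zero elsewhere. Each entry is modified at most $2n$ times in a sweep and is annihilated once. Thus (2.1) gives the entrywise inequalities
$$
W_k\le\rho(|E|+\Theta_kW_k+W_k\Theta_k),\qquad |\mathrm{off}(A_N)|\le\rho(\Theta_NW_N+W_N\Theta_N). \tag{3.1}
$$
Let $S_k$ be the largest row sum of $\Theta_k$. By symmetry, $\Theta_k$ has operator norm at most $S_k$ on $\ell^1$, $\ell^2$ and $\ell^\infty$. Hence $\|\Theta_kW_k\|_*$ and $\|W_k\Theta_k\|_*$ are at most $S_k\|W_k\|_*$.

We show by induction that $S_k\le1.33\chi$. If this holds for $k$, then (3.1) yields
$$
\|W_k\|_*\le\frac{\rho\|E\|_*}{1-2\rho S_k}\le1.3\|E\|_* .
$$
Since $\mu(A)\le\chi\delta(A)/2$, the first $k$ steps move each diagonal entry by at most $2\rho S_k\cdot1.3\mu(A)\le3\chi^2\delta(A)$. So every diagonal gap keeps at least the fraction $1-6\chi^2\ge0.98$ of its initial value. Lemma 2.1 now gives
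$$
(\Theta_{k+1})_{ij}\le \frac{(W_k)_{ij}}{0.98\,|a_{ii}-a_{jj}|}.
$$
By Lemma 2.2 and the Cauchy–Schwarz inequality, $S_{k+1}\le1.3\chi/0.98\le1.33\chi$. This completes the induction.

The second inequality in (3.1) gives $\|\mathrm{off}(A_N)\|_*\le4\chi\|E\|_*$, and therefore $\chi(A_N)\le5\chi^2$. We have proved the following theorem.

**Theorem 3.1.** *Suppose that $\delta(A)>0$, $\chi=\chi(A)\le1/20$ and $n\gamma\le1/100$. For sweeps in arbitrary orders, computed in the arithmetic (2.1),*
$$
\|\mathrm{off}(A_N)\|_*\le4\chi\|\mathrm{off}(A)\|_*,\qquad \|\mathrm{off}(A_{sN})\|_*\le(5\chi)^{2^s-1}\|\mathrm{off}(A)\|_* .
$$

**Remark 3.2.** If $\|\mathrm{off}(A)\|_F\le d(A)/32$, then $\delta(A)\ge15d(A)/16$ by Weyl's inequality. Since $\nu(A)\le\|\mathrm{off}(A)\|_F/\sqrt2$, the theorem gives
$$
\|\mathrm{off}(A_N)\|_F\le7\|\mathrm{off}(A)\|_F^2/d(A).
$$
In exact arithmetic the off-diagonal Frobenius norm never increases, so $\sqrt{2N}$ may be replaced by $32$ throughout (1.1). The bounds in [19] also contain an additive rounding term, and they are stated for an implementation that evaluates the annihilated entry. No such term appears here, where that entry is stored as zero.

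### 3.2 The gap order up to the threshold

A sweep is in *gap order* if the pairs are taken by nonincreasing $|a_{ii}-a_{jj}|$, evaluated at the start of the sweep. Ties are broken arbitrarily. For a sorted and equally spaced diagonal, this order runs through the superdiagonals from the outermost to the innermost. Arithmetic is exact in this subsection and in Section 4.

Fix $0<K<1$ and scale $A$ so that $\delta(A)=1$. Put
$$
d_i=a_{ii},\quad g_{ij}=|d_i-d_j|,\quad E=\mathrm{off}(A),\quad \epsilon=\mu(A),
$$
$$
\Gamma=\frac2{1-K},\quad M=\Gamma\epsilon,\quad \tau_{ij}=\frac{2M}{g_{ij}} .
$$
We assume $0<\epsilon\le\min\{c_K,K/\ln n\}$, so that $M\ln n\le\Gamma$. The constants in $O(\cdot)$ depend only on $K$, and $c_K>0$ is chosen small compared with them. A pair is *done* once it has been the pivot. For $1\le k\le N$, our induction hypothesis is
$$
\mu(A_{k'})\le M\qquad(0\le k'<k). \tag{H$_k$}
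$$

**Lemma 3.3.** *Under $(\mathrm H_k)$, each of the first $k$ steps has $|t|\le2|a_{pq}|/g_{pq}\le\tau_{pq}$, where $a_{pq}$ is the current pivot entry. During these steps each diagonal entry moves by at most $4\Gamma M\le1/4$.*

*Proof.* As long as the diagonal entries have moved by at most $1/4$, the current gap of $\{p,q\}$ is at least $g_{pq}/2$. This gives the bound on $t$. The total movement of $a_{ii}$ is then at most $\sum_jM\tau_{ij}\le4M^2\ln n\le4\Gamma M$. The claim follows by induction on the step. ∎

Consequently, a step with pivot $\{i,l\}$ or $\{j,l\}$, where $l\ne i,j$, increases $|a_{ij}|$ by at most
$$
2|a_{il}||a_{lj}|/g_{\rm pivot}, \tag{3.2}
$$
where the entries are those before the step.

The sum of the angles at one index need not be small now, so we divide the sweep into stages. *Stage $m\ge0$* consists of the pairs with $2^m\le g_{ij}<2^{m+1}$, and the stages occur in order of decreasing $m$. An index belongs to at most $\min\{2^{m+1},n\}$ pairs of stage $m$. The sum of $\tau_{ij}$ over these pairs is therefore at most
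$$
\sigma_m=\min\{4M,\ 2Mn2^{-m}\}\le\tfrac14,\qquad\text{and}\qquad \sum_m\sigma_m\le4M(\log_2n+2)=O(1).
$$
For finitely many numbers $y_m\ge0$, it follows that
$$
y_m\le b+2\sum_{m'\ge m}\sigma_{m'}y_{m'}\ \text{ for all } m\quad\Longrightarrow\quad y_m\le b\prod_{m'}(1-2\sigma_{m'})^{-1}=O(b). \tag{3.3}
$$
Indeed, if $Y_m$ denotes the right side of the hypothesis, then $Y_m\le Y_{m+1}+2\sigma_mY_m$. In the next two proofs, only the first $k$ steps are considered.

**Lemma 3.4.** *Under $(\mathrm H_k)$, every pair $\{i,j\}$ that is done after $k$ steps satisfies $|(A_k)_{ij}|=O(\epsilon\,\mu_i(A))$.*

*Proof.* Let $M_i=\max_{k'<k}\mu_i(A_{k'})\le M$. The increment (3.2) is at most $\tau_{\rm pivot}|a_{il}|$. Applying (3.3) to the largest value of $\mu_i$ up to the end of stage $m$ gives $M_i=O(\mu_i(A))$. If $M_i=0$, the off-diagonal part of row $i$ remains zero.

Consider a step that modifies $a_{ij}$ after $\{i,j\}$ is done. One of $\{i,l\}$ and $\{j,l\}$ is the pivot. Call the other pair its partner.

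Suppose first that the partner is not done. Then $g_{\rm partner}\le g_{\rm pivot}\le g_{ij}$, and the triangle inequality gives $g_{ij}\le2g_{\rm pivot}$. The increment (3.2) is thus at most $4MM_i/g_{ij}$. This case occurs at most once for each $l$, and only if $g_{il}\le g_{ij}$. By Lemma 2.2, these increments total at most $8MM_i$.

Let $y_m$ be the least number such that $|a_{ij}|\le y_mM_i$ for all $i,j$ and all times up to the end of stage $m$ at which $\{i,j\}$ is done. Consider a step of stage $m$ whose partner is done. If the partner is $\{i,l\}$, then $|a_{il}|\le y_mM_i$ and $|a_{lj}|\le M$. If it is $\{l,j\}$, then $|a_{lj}|\le y_mM$ and $|a_{il}|\le M_i$. In both cases (3.2) is at most $\tau_{\rm pivot}y_mM_i$. Hence
$$
y_m\le8M+2\sum_{m'\ge m}\sigma_{m'}y_{m'},
$$
and (3.3) gives $y_m=O(M)$. ∎

Let $L_k\ge1$ be the value of $g_{pq}$ for the $k$th pivot.

**Lemma 3.5.** *Under $(\mathrm H_k)$:*

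*(i) every row of $U_k$ has $\ell^1$ norm $O(1)$;*

*(ii) every entry of $U_{k'}-I$ is $O(M/L_{k'})$, for $1\le k'\le k$;*

*(iii) if $i\ne j$ and $\{i,j\}$ is not done after $k$ steps, then $(U_k)_{ji}=O(M^2/L_k)$.*

*Proof.* Follow the $j$th row $x$ of the accumulated product. A step with pivot $\{p,q\}$ increases $|x_p|$ by at most $\tau_{pq}|x_q|$.

Let $y_m$ be the sum over $p$ of the largest value of $|x_p|$ up to the end of stage $m$. Then $y_m\le1+\sum_{m'\ge m}\sigma_{m'}y_{m'}$. By (3.3), the overall maxima $X_p$ of $|x_p|$ satisfy $\sum_pX_p=O(1)$. This proves (i).

A step changes $x_p$ by at most $(1-c)|x_p|+|s||x_q|\le\tau_{pq}(\tau_{pq}+X_q)$. In the first $k'$ steps we have $\tau_{pq}\le2M/L_{k'}$. Summing over $q$ and using $\sum_q\tau_{pq}\le4\Gamma$ proves (ii).

In (iii), $x_i$ starts at zero and changes only at pivots $\{i,q\}$ with $q\ne j$ and $g_{iq}\ge L_k$. Just before such a step, $|x_q|=O(M/g_{iq})$ by (ii). Thus
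$$
|x_i|=O\Big(M^2\sum_{q:\,g_{iq}\ge L_k}g_{iq}^{-2}\Big)=O(M^2/L_k). \qquad ∎
$$

The last lemma closes the induction by comparing the iteration with the original matrix.

**Lemma 3.6.** *Under $(\mathrm H_k)$, we have $\mu(A_k)\le M$.*

*Proof.* Fix $i$ and write
$$
L=L_k,\qquad u=U_ke_i,\qquad z=(A_k)_{ii},\qquad r=\mathrm{off}(A_k)e_i.
$$
The identity $AU_k=U_kA_k$ gives $(A-zI)u=U_kr$.

If $\{i,j\}$ is done, then $r_j=O(M^2)$ by Lemma 3.4. The remaining $j\neq i$ satisfy $g_{ij}\le L$, so there are at most $2L$ of them. For these, $|r_j|\le2M$, because one step at most doubles $\mu$. Lemma 3.5(i) and (ii) now show that every entry of $(U_k-I)r$ is $O(M^2)$. Therefore
$$
(d_j-z)u_j+(Eu)_j=r_j+O(M^2)\qquad(1\le j\le n). \tag{3.4}
$$

Let $F=\{j:g_{ij}>L\}$, and let $x$ agree with $u$ on $F$ and vanish elsewhere. By Lemma 3.5(ii),
$$
\|u-e_i-x\|_1\le(2L+1)\,O(M/L)=O(M).
$$
All pairs $\{i,j\}$ with $j\in F$ are done. So (3.4) implies
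$$
|(d_j-z)x_j+(Ex)_j|\le\epsilon+O(M^2)\qquad(j\in F).
$$
Since $|z-d_i|\le1/4$, the sum of $1/|d_j-z|$ over the $j\in F$ on either side of $z$ is at most
$$
\sum_{m=1}^{n-1}\frac1{m-1/4}\le h:=\ln n+3 .
$$
We have $\epsilon h\le K+3\epsilon$ and $hM^2=O(\epsilon)$. Lemma 2.3 gives $\|x\|_1\le2K/(1-K)+O(\epsilon)$, and hence
$$
\|u\|_1\le\frac{1+K}{1-K}+O(\epsilon)=\Gamma-1+O(\epsilon).
$$

If $\{i,j\}$ is not done, then $|d_j-z|\le2L$, and $u_j=O(M^2/L)$ by Lemma 3.5(iii). Equation (3.4) yields
$$
|r_j|\le\epsilon\|u\|_1+O(M^2)\le\epsilon(\Gamma-1+O(\epsilon))\le M .
$$
If $\{i,j\}$ is done, then $|r_j|=O(M^2)\le M$ as well. ∎

These lemmas give the main upper bound.

**Theorem 3.7.** *For each $0<K<1$ there are constants $c_K,C_K>0$, with $c_KC_K\le1/2$, for which the following holds in every order $n$. Suppose that $\delta(A)>0$ and*
$$
\epsilon:=\mu(A)/\delta(A)\le\min\{c_K,\ K/\ln n\}.
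$$
*Then exact sweeps in gap order satisfy $\mu(A_k)\le2\mu(A)/(1-K)$ for all $k$, and*
$$
\mu_i(A_{sN})\le(C_K\epsilon)^{2^s-1}\mu_i(A)\qquad(1\le i\le n,\ s\ge1).
$$
*In particular, $\mu(A_N)\le C_K\mu(A)^2/\delta(A)$.*

*Proof.* The hypothesis $(\mathrm H_1)$ is trivial, and Lemma 3.6 gives the growth bound throughout the first sweep. Lemmas 3.3 and 3.4 with $k=N$ give, for a suitable $C_K$,
$$
\mu_i(A_N)\le C_K\epsilon\mu_i(A),\qquad \mu(A_N)/\delta(A_N)\le C_K\epsilon^2.
$$
Decrease $c_K$ so that $c_KC_K\le1/2$. Then $A_N$ satisfies the hypothesis again, and we iterate. ∎

## 4 Lower bounds for arbitrary pivot orders

### 4.1 Growth of the entries above the threshold

Define the $m\times m$ matrix
$$
B_m(\epsilon)=\mathrm{diag}(1,\dots,m)-\epsilon(\mathbf 1\mathbf 1^T-I).
$$

**Lemma 4.1.** *Let $0<\epsilon\le1$ and $G=me^{-1/\epsilon}\ge4$. The smallest eigenvalue of $B_m(\epsilon)$ is at most $-G/2$, all the others lie in $(1,m+1)$, and $d(B_m(\epsilon))>1$.*

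*Proof.* The eigenvalues are $\epsilon+x$, where $x$ solves
$$
f(x):=\sum_{j=1}^m\frac1{j-x}=\frac1\epsilon .
$$
The function $f$ increases on each of the intervals $(-\infty,1),(1,2),\dots,(m-1,m)$, and each contains one solution. Since $f(1-G)\ge\ln(1+m/G)>1/\epsilon$, the smallest eigenvalue is below $2-G\le-G/2$.

For nonintegral $x\in(1,m-1)$ we have
$$
f(x+1)=f(x)-\frac1x-\frac1{m-x}<f(x).
$$
So consecutive solutions in $(1,m)$ differ by more than $1$. ∎

**Theorem 4.2.** *Fix $K>1$, let $n$ be sufficiently large, and let $A=B_n(K/\ln n)$. Then $\delta(A)=1<d(A)$ and $\mu(A)=K/\ln n$.*

*(i) Apply sweeps in arbitrary orders, which may be chosen adaptively. Let $0<M\le1/16$, and let $s$ be an integer with $32Ms\le(1-1/K)\ln n$. If $k\le sN$ and $\mu(A_{k'})\le M$ for all $k'<k$, then*
$$
\mu(A_k)\ge\frac{K}{\ln n+2K}=(1-o(1))\,\mu(A).
$$

*(ii) For every pivot sequence with $\mathrm{off}(A_k)\to0$, we have $\max_k\mu(A_k)\ge n^{1/2-1/K}/8$.*

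*Proof.* Let $-\Delta$ be the smallest eigenvalue. Lemma 4.1 gives $d(A)>1$ and $\Delta\ge n^{1-1/K}/2$.

(i) Let $R_j$ be the largest value of $|a_{ii}-i|$ over all $i$ and all times up to $\min\{jN,k\}$. Thus $R_0=0$. Consider an index $i$ during sweep $j$.

At most $8R_j$ pivots $\{i,l\}$ have $|i-l|\le4R_j$, and each moves $a_{ii}$ by at most $M$. Every other pivot has current gap at least $|i-l|/2$, so it moves $a_{ii}$ by at most $2M^2/|i-l|$. Therefore
$$
R_j\le R_{j-1}+8MR_j+4M^2\ln n .
$$
With $b=\frac12M\ln n$, this reads $(1-8M)(R_j+b)\le R_{j-1}+b$. Hence, for large $n$,
$$
R_s\le be^{16Ms}\le\tfrac1{32}\,n^{(1-1/K)/2}\ln n\le\Delta/2 .
$$

Let $x$ be an eigenvector of $A_k$ for $-\Delta$. Its $i$th equation gives $(i+\Delta/2)|x_i|\le\mu(A_k)\|x\|_1$. Dividing by $i+\Delta/2$ and summing, we obtain
$$
1\le\mu(A_k)\ln(1+2n/\Delta)\le\mu(A_k)\ln(5n^{1/K}),
$$
which proves (i).

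(ii) The smallest diagonal entry tends to $-\Delta$. Let $k$ be the first time at which some diagonal entry $(A_k)_{pp}$ is at most $-\Delta/2$.

If $\mu(A_{k-1})\ge\Delta/4$, we are done. Otherwise $(A_k)_{pp}\in(-3\Delta/4,-\Delta/2]$, which is at distance at least $\Delta/4$ from the spectrum. Then $\nu_p(A_k)\ge\Delta/4$, and so $\mu(A_k)\ge\Delta/(4\sqrt n)$. ∎

Taking $M=1/16$ in (i) gives the statement in the introduction. Taking $M$ to be a constant multiple of $\mu(A)$ shows that any iteration with the bounded growth of Theorem 3.7 needs $\Omega(\ln^2n)$ sweeps just to halve $\mu$.

### 4.2 No fixed number of sweeps suffices

The next bound makes no assumption on growth. It uses the classical fact that square roots generate only field extensions whose degree is a power of two.

Fix $K>1$ and a sufficiently large $n$. Choose $m\in\{n-1,n-2\}$ that is not a power of two. Choose a transcendental $\epsilon\le K/\ln n$ with $me^{-1/\epsilon}\ge4$. Define
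$$
B=B_m(\epsilon)\ \text{ if } m=n-1,\qquad B=B_m(\epsilon)\oplus(n-1)\ \text{ if } m=n-2.
$$
By Lemma 4.1, $B$ has simple eigenvalues. The smallest one, $\lambda$, is at most $-2$, and the others exceed $1$. A *generalized step* is a plane rotation through any angle that makes its pivot entry zero.

**Lemma 4.3.** *No finite sequence of generalized steps applied to $B$ produces a diagonal entry equal to $\lambda$.*

*Proof.* The number $\lambda-\epsilon$ is a root of $\pi(x)+\epsilon\pi'(x)$, where $\pi(x)=\prod_{j=1}^m(j-x)$. This polynomial is linear in $\epsilon$, and $\pi,\pi'$ are coprime. By Gauss's lemma it is irreducible over $\mathbb Q(\epsilon)$. So $\lambda$ has degree $m$ over $\mathbb Q(\epsilon)$.

It suffices to show that all entries stay in a tower of quadratic extensions of $\mathbb Q(\epsilon)$. Extend the order of vanishing at $\epsilon=0$ to a valuation on the algebraic closure of $\mathbb Q(\epsilon)$. We prove simultaneously that the off-diagonal entries have positive valuation, and that the diagonal is congruent to a permutation of $1,\dots,n-1$ modulo elements of positive valuation. All three assertions hold for $B$.

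Suppose they hold before a step. Then $a_{qq}-a_{pp}$ has valuation zero, and in particular it is nonzero. If $a_{pq}=0$, the step is a signed permutation. Otherwise its tangent solves
$$
t^2+\frac{a_{qq}-a_{pp}}{a_{pq}}\,t-1=0 .
$$
The sum of the roots has negative valuation and their product is $-1$, so one root has positive valuation. For this root, $c$ has valuation zero and $s$ has positive valuation. Both are obtained by two square root extractions, so the formulas of Lemma 2.1 preserve all three assertions. Every other admissible rotation differs from this one by a signed permutation. ∎

**Theorem 4.4.** *Fix $K>1$, let $n$ be sufficiently large, and let $T$ be any positive integer. There is a symmetric $A$ with $n$ distinct eigenvalues and $\mu(A)\le K\delta(A)/\ln n$ such that every sequence of $k\le T$ Jacobi steps satisfies*
$$
\nu_1(A_k)\ge0.9\,\nu_1(A)>0 .
$$
*Moreover, $U_ke_1$ makes an angle of more than $40^\circ$ with every eigenvector of $A$.*

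*Proof.* Let $v$ be a unit eigenvector of $B$ for $\lambda$. For $0<\beta\le\epsilon$, put
$$
A(\beta)=\begin{pmatrix}\lambda&\beta v^T\\ \beta v&B\end{pmatrix}.
$$
This matrix has $\delta=1$, $\mu=\epsilon$ and $\nu_1=\beta$. Its eigenvalues are $\lambda\pm\beta$, with eigenvectors $(1,\pm v^T)^T/\sqrt2$, together with the other eigenvalues of $B$.

We claim that $U_ke_1\to e_1$ as $\beta\to0$, uniformly over all sequences of at most $T$ steps. Otherwise, there is a sequence $\beta\to0$ along which $U_ke_1$ stays away from $e_1$. Passing to a subsequence, we may assume that the pivots are fixed and that all angles converge in $[-\pi/4,\pi/4]$.

The limiting angles define generalized steps on $(\lambda)\oplus B$. Inductively, the limiting matrix has the form $(\lambda)\oplus B'$, where $B'$ comes from $B$ by generalized steps. Indeed, at a pivot $\{1,q\}$ the pivot entry is zero and the two diagonal entries differ by Lemma 4.3, so the limiting angle is zero. Hence $U_ke_1\to e_1$, a contradiction.

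Choose $\beta$ so that $\|U_ke_1-e_1\|\le1/25$ for all these sequences, and set $A=A(\beta)$. The components of $U_ke_1$ along the two eigenvectors above lie in $[2/3,3/4]$. Its components along the other eigenvectors have modulus at most $1/25$. This proves the angle bound. With $z=(A_k)_{11}$, it also gives
$$
\nu_1(A_k)^2\ge\tfrac49\big((\lambda+\beta-z)^2+(\lambda-\beta-z)^2\big)\ge\tfrac89\beta^2 . \qquad ∎
$$

Unlike the matrix in Theorem 4.2, this matrix has two close eigenvalues, although its diagonal entries are separated.

Theorems 3.7 and 4.4 identify the threshold. Define the best guaranteed reduction of the residuals in $s$ sweeps by
$$
\varrho_s(n,K)=\sup_A\ \min_{\text{orders}}\ \max_i\frac{\nu_i(A_{sN})}{\nu_i(A)} .
$$
The supremum is over symmetric $A$ with $\delta(A)>0$ and $\mu(A)\le K\delta(A)/\ln n$, and $0/0$ is read as $0$. Since $\mu_i\le\nu_i\le\sqrt n\,\mu_i$, we obtain the following.

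**Corollary 4.5.** *For fixed $K>0$, all sufficiently large $n$, and every $s\ge1$,*
$$
\varrho_s(n,K)\le\sqrt n\,\Big(\frac{C_K}{\ln n}\Big)^{2^s-1}\quad\text{if }K<1,\qquad\qquad \varrho_s(n,K)\ge0.9\quad\text{if }K>1 .
$$

### 4.3 Orders fixed in advance

The constant in Theorem 3.7 can be independent of $n$ only because the order is adapted to the diagonal.

**Proposition 4.6.** *Let $n\ge5$. For every fixed cyclic order there are matrices $A$ with $\delta(A)=1$ and $\mu(A)=\epsilon\to0$ such that*
$$
\mu(A_N)\ge2\epsilon^2\ln(n/4)-O_n(\epsilon^3).
$$
*For the row-cyclic order and the sorted diagonal $1,\dots,n$, the same holds with $\ln(n/2)$ in place of $2\ln(n/4)$.*

*Proof.* Let $\{p,q\}$ be the first pivot. Put $d_p=0$ and $d_q=1$, and take $-1,2,-2,3,\dots$ as the other diagonal entries. For $l\ne p,q$, set $a_{pl}=\epsilon$ and $a_{ql}=\epsilon\,\mathrm{sign}(d_l)$. Set the remaining off-diagonal entries to zero.

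All angles are $O_n(\epsilon)$. Each entry keeps its initial value up to $O_n(\epsilon^2)$ until it is annihilated, and is $O_n(\epsilon^2)$ afterwards. For each $l$, the earlier of the pivots $\{p,l\}$ and $\{q,l\}$ adds $-\epsilon^2/g_{\rm pivot}+O_n(\epsilon^3)$ to $a_{pq}$. The later one adds $O_n(\epsilon^3)$. The first claim follows from
$$
\sum_l\frac1{g_{\rm pivot}}\ge2\sum_{j=2}^{\lfloor n/2\rfloor}\frac1j\ge2\ln(n/4).
$$
For the second claim, take $\{p,q\}=\{1,2\}$ and $a_{1l}=a_{2l}=\epsilon$. The sum is then $\sum_{l=3}^n1/(l-1)\ge\ln(n/2)$. ∎

In particular, the logarithm in Theorem 3.1 is necessary for every fixed order.

## 5 The mixed precision preconditioned Jacobi method

The algorithm of [19] computes $Z$ and $Q$ as in Lemma 2.4. It forms the symmetric matrix $T_0=\mathrm{fl}(Q^TAQ)$ and applies Jacobi sweeps in precision $\omega$.

For $\eta\le1/100$, Lemma 2.4 and the standard error bound for matrix products give a constant $c(n)$ such that
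$$
\|Z-\tilde QR\|\le c(n)\omega,\qquad \|T_0-\tilde Q^TA\tilde Q\|\le c(n)\omega\|A\| .
$$
We express the requirement $\omega\ll\upsilon$ by
$$
c(n)\omega\le\eta,\qquad n\gamma\le1/100. \tag{5.1}
$$

**Lemma 5.1.** *If $\eta\le1/100$ and (5.1) holds, then $\nu(T_0)\le8\eta\|A\|$ and $\delta(T_0)\ge d(A)-18\eta\|A\|$.*

*Proof.* Put $Y=\tilde QR$, so that $\|Y-P\|\le2\eta$. Let $q=\tilde Qe_j$ and $y=P^Tq$.

The vector $q$ is orthogonal to the first $j-1$ columns of $Y$. So the first $j-1$ components of $y$ agree with those of $(P-Y)^Tq$, and they have norm at most $2\eta$.

Also $q=Yw$, where $w=R^{-1}e_j$ is supported on $\{1,\dots,j\}$ and $\|w\|\le1/(1-2\eta)$. So the last $n-j$ components of $y$ agree with those of $P^T(Y-P)w$, and they have norm at most $2\eta/(1-2\eta)$.

With $\lambda_j=\Lambda_{jj}$, it follows that
$$
\|(A+\Delta A-\lambda_jI)q\|\le2(1+\eta)\|A\|\,\frac{2\sqrt2\,\eta}{1-2\eta}\le6\eta\|A\| .
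$$
Hence $\|(T_0-\lambda_jI)e_j\|\le8\eta\|A\|$. This bounds both $\nu_j(T_0)$ and $|(T_0)_{jj}-\lambda_j|$. Finally, $|\lambda_i-\lambda_j|\ge d(A)-2\eta\|A\|$ for $i\ne j$ by Weyl's inequality. ∎

**Theorem 5.2.** *Suppose that $d(A)>0$, that (5.1) holds, and that $\eta\|A\|\le d(A)/400$, where $\eta=p(n)\upsilon$. After $s$ sweeps in arbitrary orders, the computed matrix satisfies*
$$
\|\mathrm{off}(T_{sN})\|_F\le8\sqrt n\,\eta\|A\|\left(\frac{85\,\eta\|A\|}{d(A)}\right)^{2^s-1}.
$$

*Proof.* Since $d(A)\le2\|A\|$, we have $\eta\le1/200$. Lemma 5.1 gives $\chi(T_0)\le17\eta\|A\|/d(A)\le1/20$ and $\|\mathrm{off}(T_0)\|_F\le8\sqrt n\,\eta\|A\|$. Now apply Theorem 3.1. ∎

**Remark 5.3.** The corresponding condition in [19, Theorems 4.2 and 4.4] is $4\psi_1\upsilon\|A\|<(1-\rho_1)d(A)$, where $\psi_1$ is at least of order $n\,p(n)$. Theorem 5.2 removes the factor $n$.

Some condition of the remaining form is needed in the error model of Lemma 2.4. Let $A$ be $3\times3$ with unit diagonal, $a_{12}=0$ and $a_{13}=a_{23}=\beta>0$. Then $d(A)=\|A-I\|=\sqrt2\beta$. If $\eta\|A\|\ge d(A)$, the output $Z=\Lambda=I$ is admissible. One row-cyclic sweep then reduces the off-diagonal Frobenius norm only from $2\beta$ to $\beta$, however small $\beta$ is.

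## 6 Conclusions

In exact arithmetic, the largest entrywise radius within which Jacobi sweeps reduce all residuals at a uniform rate is $(1+o(1))\delta/\ln n$. The gap order attains this radius with quadratic convergence, and no choice of pivots exceeds it. Inside it, the off-diagonal Frobenius norm may be of order $n\delta/\ln n$, compared with $d(A)/4$ in (1.1). For the mixed precision method, it suffices that $p(n)\upsilon\|A\|$ be a small fixed fraction of the eigenvalue gap, provided the high precision satisfies (5.1).

The threshold theorem is asymptotic, since our constants $C_K$ and $1/c_K$ grow rapidly as $K\to1$. Two questions remain open. We have not found the threshold constant of the row-cyclic order; Theorems 3.1 and 4.4 place it between $1/40$ and $1$. Also, Theorem 4.2 does not exclude a sweep that passes through large entries and ends with a small value of $\mu$. It would be interesting to know whether this can happen for $B_n(K/\ln n)$ with $K>1$.
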